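# Accuracy of the Area Approximation for Nesting Rectangular Sheet Metal Parts

Claude

*Autonomous unpublished manuscript*

Abstract—**The nesting model of Herrmann and Delalio assumes that parts fit on a sheet whenever their total area does. This paper asks how much area must be held in reserve to make that assumption true. We consider rectangular parts of bounded size and fixed orientation, sheets with both sides of order $L$, and orders that each fill at least a fixed fraction of a sheet. One order can need a reserve of order $L$. Two nested orders need only a constant reserve, for all such sheets and quantities, if and only if the ratio of their widths and the ratio of their heights are badly approximable. When the part dimensions are random, a constant reserve suffices on any given sheet with probability as close to one as desired. Guillotine cuts cannot achieve this: for any two part types, they leave scrap of order at least $\log L$ on some sheets.**

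Keywords—**Sheet metal punching, Nesting, Rectangle packing, Diophantine approximation.**

## I. Introduction

A PUNCH press can cut the parts of several orders from one sheet. Herrmann and Delalio [1] study which orders should be combined in such a nest. Since this decision precedes the layout, they count sheets by dividing the total part area by the sheet area and rounding up. They justify this by observing that the parts are small, but they do not quantify the error.

Definition 1: An *allowance* for a class of nests and sheets is a number $U$ such that a nest in the class fits on a sheet of area $A$ whenever its parts have total area at most $A-U$.

The area approximation treats the allowance as zero. For parts of bounded size on a sheet with sides of order $L$, one expects to lose a strip along the edge, which suggests an allowance of order $L$. This is correct for a single order. We ask whether nesting can itself remove the loss.

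We will prove that it can. For two suitable part types, each required in substantial quantity, the allowance is a constant that does not depend on $L$. The sheet's dimensions need not be related to the parts, and the quantities are prescribed. We determine exactly which pairs of part types have this property and show that, on a given sheet, most pairs behave in this way.

Several earlier results bound the scrap in a large rectangle. Shelf algorithms [2] give an allowance of order $L$ for arbitrary rectangles of bounded size. Erdős and Graham [3] reduced the scrap for identical squares by tilting them. Bui [4] and, independently, McClenagan (see [4]) obtained $O(L^{3/5})$ in that setting, where $o(L^{1/2})$ is impossible [5]. Barnes [6, 7] analyzed the scrap left by integer bricks in large integer boxes, including cases where it is bounded. Those results require the sheet and parts to share a unit of length, and they leave the quantities free. Tarnowski, Terno, and Scheithauer [8] and Arslanov, Ashigaliev, and Ismail [9] gave exact algorithms for guillotine cutting with two kinds of rectangles. We know of no earlier constant bound for sheets of arbitrary real dimensions, even with free quantities.

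Section II explains the idea of the layout, and Section III gives the notation. Section IV constructs the layout and characterizes when a constant allowance exists. Section V treats larger nests, random dimensions, and guillotine cuts. Section VI concludes.

## II. The Area Approximation

Suppose that one order has parts of width $a$ and that the sheet's width is an odd multiple of $a/2$. Every row of parts then leaves a length of at least $a/2$ unused, so the scrap has order $L$.

A second order offers more row lengths. To keep the total scrap bounded, however, a typical row and a typical column must both fit the sheet to within $O(1/L)$, and the rows and columns must be compatible.

For an example, consider squares of sides $1$ and $\sqrt2$. A block of $7\times17$ small squares is nearly congruent to a block of $5\times12$ large squares, which measures about $7.071\times16.971$. The second block is slightly wider and slightly shorter. Two blocks of each kind form a pinwheel around a hole of about $0.071\times0.029$, a pattern familiar from pallet loading [10].

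Our layout is a grid of about $\sqrt L\times\sqrt L$ such blocks. The choice of part type in each cell adjusts the row and column lengths very finely. An arbitrary choice can make blocks overlap at many corners. The key observation is that the choices can be sorted, without changing any row or column length, so that only a bounded number of overlaps remain.

## III. Problem Formulation

### A. Notation

The usable region of a sheet is a $W\times H$ rectangle of area $A=WH$. Order $J_j$ requires $q_j$ copies of part $j$, an $a_j\times b_j$ rectangle that includes the inter-part spacing. Its area is $O_j=q_ja_jb_j$. A *layout* places translates of the parts in the sheet with disjoint interiors, and its *scrap* is the uncovered area.

Fix an integer $D\ge4$. We assume throughout that

$$1\le a_j,b_j\le D,\qquad D\le L\le W,H\le DL. \tag{1}$$

A nest is *balanced* if $O_j\ge A/D$ for each of its orders.

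Let $\|x\|$ be the distance from $x$ to the nearest integer. A number $\alpha$ is *badly approximable* if $\inf_{m\ge1}m\|m\alpha\|>0$. Every quadratic irrational has this property. The construction needs only a finite version of it.

Definition 2: Let $0<\gamma\le1$. A number $\alpha$ is *$\gamma$-regular at scale $Q$* if $\|m\alpha\|\ge\gamma/Q$ for all integers $1\le m\le Q$.

A badly approximable number is $\gamma$-regular at every scale for a single $\gamma$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $D$ and $\gamma$.

### B. Nearly Congruent Blocks

For $x=(m,p)\in\mathbb R^2$, write

$$m(x)=m,\quad p(x)=p,\quad \delta(x)=ma_2-pa_1,\quad \epsilon(x)=mb_2-pb_1.$$

Thus $\delta(x)$ is the change in width when $m$ copies of part 2 replace $p$ copies of part 1, and $\epsilon(x)$ is the corresponding change in height.

Lemma 1: Let $a_2/a_1$ be $\gamma$-regular at scale $Q\ge1$, and fix a sign $\pm$. Then $\mathbb Z^2$ has a basis $u_1,u_2$ with

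$$Q\le m(u_s)=O(Q),\qquad 0<\pm\delta(u_s)=O(1/Q).$$

The coordinates of any $x\in\mathbb R^2$ in this basis are $O(|m(x)|/Q+Q|\delta(x)|)$. The same holds for $b_2/b_1$ and $\epsilon$.

Proof: The map $x\mapsto(m(x)/Q,\ \pm Q\delta(x)/a_1)$ sends $\mathbb Z^2$ to a lattice of determinant one. By regularity, each nonzero lattice vector has maximum norm at least $\gamma$. By Minkowski's second theorem, every point of the plane is then within $O(1)$ of the lattice.

Hence the positive quadrant contains a primitive lattice vector $z$ of length $O(1)$ and slope in $[1/2,2]$. Both of its coordinates are at least $\gamma/2$. Complete it to a basis $z,z'$ with $|z'|=O(1)$. For a suitable integer $t=O(1)$, the vectors $z'+tz$ and $z'+(t+1)z$ form a basis whose coordinates are all at least one. Let $u_1,u_2$ be their preimages. Cramer's rule gives the bound on the coordinates of $x$. ■

## IV. A Layout with Bounded Scrap

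### A. Description

The construction has four steps:

1. Divide the sheet, except for two margins of bounded width, into a grid with two column widths and two row heights.
2. Assign a part type to each cell so that every row and column has almost exactly the required length.
3. Sort the assignment.
4. Place the blocks, remove the few parts that overlap, and fill the margins.

Theorem 1: For every $D$ and $\gamma$ there are constants $K$ and $U$ with the following property. Suppose that (1) holds and that $a_2/a_1$ and $b_2/b_1$ are $\gamma$-regular at the two scales $Q=\sqrt{L/K}$ and $Q^2$. Then every balanced nest of the two orders with $O_1+O_2\le A-U$ fits on one sheet.

We first choose $K$ large and then assume that $L$ is large. Bounded values of $L$ are covered by increasing $U$. The notation $O^*(\cdot)$ allows the constant to depend on $K$ as well.

Apply Lemma 1 at scale $Q$ to obtain a basis $u_s=(m_s,p_s)$ with $\delta(u_s)>0$ and a basis $v_t=(n_t,r_t)$ with $\epsilon(v_t)<0$, where $s,t\in\{1,2\}$. All of $m_s,p_s,n_t,r_t$ are $\Theta(Q)$.

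The grid has $k_s$ columns of *class* $s$ and $l_t$ rows of class $t$, with class 1 first. In the rest of this proof, $i$ indexes rows, $j$ indexes columns, and $t(i)$ and $s(j)$ are their classes. A cell with classes $s,t$ holds a $p_s\times r_t$ block of part 1 if $\chi_{ij}=0$, and an $m_s\times n_t$ block of part 2 if $\chi_{ij}=1$. Define

$$\rho_i=\sum_j\chi_{ij}u_{s(j)},\qquad \sigma_j=\sum_i\chi_{ij}v_{t(i)}. \tag{2}$$

The blocks of part 2 change the length of row $i$ by $\delta(\rho_i)$ and the length of column $j$ by $\epsilon(\sigma_j)$.

### B. Assigning the Blocks

In the next lemma, the vectors $e_i$ and $f_j$ describe adjustments to the margins.

Lemma 2: Suppose that $k_s,l_t=\Theta(KQ)$, that $|w|,|h|\le D$, and that $q$ is an integer with

$$\phi=\frac{q}{(\sum_sk_sm_s)(\sum_tl_tn_t)}\in\Big[\frac1{2D},\,1-\frac1{2D}\Big].$$

If $K$ is large enough, there are a 0-1 matrix $\chi$ and vectors $e_i,f_j\in\mathbb Z^2$ of length $O^*(1)$ with the following properties.

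(a) $\delta(\rho_i+e_i)=w+O(Q^{-2})$ and $\epsilon(\sigma_j+f_j)=h+O(Q^{-2})$ for all $i,j$.

(b) Within each class, the pairs $(\rho_i,e_i)$ take at most 16 values, as do the pairs $(\sigma_j,f_j)$.

(c) $\sum_{i,j}\chi_{ij}m_{s(j)}n_{t(i)}+\sum_im(e_i)n_{t(i)}+\sum_jm(f_j)m_{s(j)}=q$.

Proof: We first choose totals for each class. We seek integers $T_{st}$ and vectors $E_t,F_s\in\mathbb Z^2$ of length $O^*(Q)$ such that

$$T_{st}=\phi k_sl_t+O(Q^2), \tag{3}$$

$$\delta\Big(\sum_sT_{st}u_s+E_t\Big)=l_tw+O(1/Q),\quad \epsilon\Big(\sum_tT_{st}v_t+F_s\Big)=k_sh+O(1/Q), \tag{4}$$

$$\sum_{s,t}T_{st}m_sn_t+\sum_tm(E_t)n_t+\sum_sm(F_s)m_s=q. \tag{5}$$

Start with $T_{st}=\lfloor\phi k_sl_t\rfloor$. There is a real vector $E_t$ with $m(E_t)=0$ that satisfies its equation in (4) without error, and its length is $O^*(Q)$. Round its coordinates in the basis $u_1,u_2$. The result satisfies (4) and has $m(E_t)=O(Q)$. Choose $F_s$ in the same way. The right side of (5) minus the left side is now an integer $z=O(Q^2)$.

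To remove this error, let $x=(1,a_2/a_1)$ and $y=(1,b_2/b_1)$, regarded as column vectors. Round the entries of $zxy^{\mathsf T}$ to obtain an integer matrix with upper left entry $z$. Write this matrix as $\sum_{s,t}z_{st}u_sv_t^{\mathsf T}$ with integers $z_{st}$. Then $\sum_{s,t}z_{st}m_sn_t=z$.

Since $\delta(x)=\epsilon(y)=0$, Lemma 1 shows that $x$ has $u$-coordinates $O(1/Q)$ and $y$ has $v$-coordinates $O(1/Q)$. Unit vectors have coordinates $O(Q)$ in both bases. Treating $zxy^{\mathsf T}$ and the rounding error separately gives

$$z_{st}=O(Q^2),\qquad \Big|\sum_sz_{st}u_s\Big|=O(Q),\qquad \Big|\sum_tz_{st}v_t\Big|=O(Q).$$

Subtract $z_{st}$ from $T_{st}$, add $\sum_sz_{st}u_s$ to $E_t$, and add $\sum_tz_{st}v_t$ to $F_s$. This preserves (3) and (4). It changes the left side of (5) by $-z+z+z$, so (5) holds.

Next we divide the totals among the rows of class $t$. Put $G_t=\sum_sT_{st}u_s$. Choose vectors $e_i$ with sum $E_t$ by rounding each coordinate of $E_t/l_t$ up or down. The real vectors

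$$\tau_i=(G_t+E_t)/l_t-e_i$$

take at most four values and have sum $G_t$. Express them in a basis given by Lemma 1 at scale $Q^2$. Round each coordinate up or down so that the sum is preserved, and call the resulting integer vectors $\rho_i$.

This rounding changes $m$ by $O(Q^2)$ and $\delta$ by $O(Q^{-2})$. Since $l_t\ge Q$, the vectors satisfy (a) by (4), and they satisfy (b) by construction. Define $f_j$ and $\sigma_j$ symmetrically.

It remains to find $\chi$ satisfying (2). Write $\rho_i=\sum_s\rho_{is}u_s$ and $\sigma_j=\sum_t\sigma_{jt}v_t$. The vector $\rho_i-G_t/l_t$ has $m=O(Q^2)$ and $\delta=O(1)$, so its $u$-coordinates are $O(Q)$. The same reasoning applies to the columns. By (3), for a cell with classes $s,t$,

$$\frac{\rho_{is}}{k_s}+\frac{\sigma_{jt}}{l_t}-\frac{T_{st}}{k_sl_t}=\phi+O(1/K).$$

These numbers lie in $[0,1]$ when $K$ is large. On the submatrix with classes $s,t$, they have the integer row sums $\rho_{is}$ and column sums $\sigma_{jt}$. By the integrality of network flows, some 0-1 matrix has the same sums. The four submatrices form $\chi$, and (c) follows from (5). ■

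### C. Sorting the Blocks

Reorder the rows within each class so that rows with the same pair $(\rho_i,e_i)$ are consecutive. Call each such run a *band*, and do the same for the columns. There are at most 32 bands in each direction. Let $P_{ij}$ be the number of ones among the first $j$ entries of row $i$. The last step of the following proof uses Ryser's interchanges [11].

Lemma 3: Without changing any $\rho_i$ or $\sigma_j$, we can arrange the following properties, together with their counterparts for columns.

(a) If rows $i$ and $i+1$ lie in one band, then $P_{ij}\ge P_{i+1,j}$ for every $j$.

(b) If $j$ is the last column of a band, this inequality is strict for at most one $i$ in each row band.

Proof: In each row band, collect the ones column by column and deal them to the rows cyclically, starting with the first row. Each one stays in its column. A column contributes no more ones than the band has rows, so the entries remain 0 or 1. The band's total in each column class is a multiple of its number of rows, so each row receives its original count in that class. For every $j$, the numbers $P_{ij}$ in the band are now nonincreasing in $i$ and differ by at most one.

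Perform the symmetric operation in each column band. This does not change $P_{ij}$ when $j$ ends a band. Thus (a), (b), and their counterparts hold at all ends of bands.

Finally, suppose that rows $i<i'$ lie in one band, columns $j<j'$ lie in one band, and

$$\chi_{ij}=\chi_{i'j'}=0,\qquad \chi_{i'j}=\chi_{ij'}=1.$$

Complement these four entries. This interchange preserves all partial counts at ends of bands and increases $\sum ij\chi_{ij}$. Repeat until no interchange is possible.

Suppose that (a) fails at $(i,j)$. We have $P_{i\cdot}\ge P_{i+1,\cdot}$ just before the band of column $j$ and at its end. That band therefore contains a column $j_1\le j$ in which rows $i,i+1$ read $0,1$ and a column $j_2>j$ in which they read $1,0$. This permits an interchange, a contradiction. The argument for columns is symmetric. ■

### D. Placing the Blocks

Proof of Theorem 1: Let $\tilde q$ be any integer with $\tilde qa_2b_2/A\in[2/(3D),1-2/(3D)]$. We construct a layout with scrap $O^*(1)$ and with $\tilde q+O^*(1)$ copies of part 2.

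*The grid.* Let the integer $M=O^*(1)$ bound the vectors $e_i,f_j$ in Lemma 2, and let $c$ be the constant in Lemma 2(a). Let $W_0$ be the largest multiple of $a_1$ not exceeding $W-M(a_1+a_2)$, and set

$$w=W-M(a_1+a_2)-W_0-c/Q^2.$$

Since $u_1,u_2$ is a basis, $p_1$ and $p_2$ are coprime. We can therefore write $W_0/a_1=k_1p_1+k_2p_2$ with $k_s=W_0/(2a_1p_s)+O(Q)=\Theta(KQ)$. Define $H_0,h,l_1,l_2$ symmetrically, and put

$$q=\tilde q-M\Big(\sum_sk_sm_s+\sum_tl_tn_t\Big).$$

We have $a_2\sum_sk_sm_s=W+O^*(1)$ and $b_2\sum_tl_tn_t=H+O^*(1)$, so $\phi=\tilde qa_2b_2/A+O^*(1/L)$. Apply Lemmas 2 and 3.

*The blocks.* Write $x_j=p_{s(j)}a_1$, $y_i=r_{t(i)}b_1$, $\delta_j=\delta(u_{s(j)})$, and $\epsilon_i=\epsilon(v_{t(i)})$. Define

$$\xi_{ij}=\sum_{j'\le j}(x_{j'}+\chi_{ij'}\delta_{j'}),\qquad \eta_{ij}=\sum_{i'\le i}(y_{i'}+\chi_{i'j}\epsilon_{i'}).$$

Place block $(i,j)$ on $[\xi_{i,j-1},\xi_{ij}]\times[\eta_{i-1,j},\eta_{ij}]$, which it fills exactly. Call its position when $\chi=0$ its *nominal* position. Each edge is within

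$$B=\sum_j\delta_j+\sum_i|\epsilon_i|=O^*(1)$$

of its nominal position, and all $x_j,y_i$ exceed $2B$ when $L$ is large. Blocks in a common row or column do not overlap. Hence only diagonal neighbors can overlap.

At the corner between rows $i,i+1$ and columns $j,j+1$, put

$$\Delta\xi=\xi_{ij}-\xi_{i+1,j},\qquad \Delta\eta=\eta_{ij}-\eta_{i,j+1}.$$

Blocks $(i,j)$ and $(i+1,j+1)$ overlap only if both differences are positive. The other two blocks overlap only if both are negative.

If the two rows lie in one band, they have equal counts in each column class, so $\Delta\xi=\delta_j(P_{ij}-P_{i+1,j})\ge0$. If the two columns lie in one band, then likewise $\Delta\eta\le0$, because $\epsilon_i<0$. An overlap therefore requires $i$ or $j$ to end a band.

If $j$ ends a band, Lemma 3(b) shows that $\Delta\xi\ne0$ for at most two values of $i$ in each row band, counting its last row. The case in which $i$ ends a band is symmetric. Thus there are $O(1)$ overlaps, each with sides at most $2B$. Remove the $O^*(1)$ parts that meet them.

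*The margins.* All rows of a band end at abscissa $W_0+\delta(\rho_i)$. Starting there, place $M-p(e_i)$ vertical stacks of part 1 and $M+m(e_i)$ vertical stacks of part 2 side by side. Each stack has as many parts as fit in the band's nominal vertical range, shortened by $B$ at both ends. The stacks thus avoid all blocks. By Lemma 2(a), they end at

$$W_0+M(a_1+a_2)+\delta(\rho_i+e_i)\in[W-2c/Q^2,\ W]. \tag{6}$$

Fill the top margin symmetrically. Its parts lie above height $H_0-B$, while those in the right margin lie below that height. We have obtained a valid layout.

*The totals.* Before removals, the blocks have total area at least

$$W_0H_0+\sum_iy_i\delta(\rho_i)+\sum_jx_j\epsilon(\sigma_j)-B^2.$$

There are $O^*(1)$ stacks, and $H/Q^2=O^*(1)$. By (6), the parts in the right margin have area

$$\sum_iy_i\big(W-W_0-\delta(\rho_i)\big)-O^*(1),$$

and the top margin is similar. The covered area is therefore at least $A-(W-W_0)(H-H_0)-O^*(1)=A-O^*(1)$.

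A stack of part 2 beside a band of $l$ rows of class $t$ contains $ln_t+O^*(1)$ parts, and similarly at the top. By Lemma 2(c) and the choice of $q$, the layout contains $\tilde q+O^*(1)$ copies of part 2.

Let the integer $c'$ bound both the scrap and the error in this count, uniformly in $\tilde q$. Take $\tilde q=q_2+c'$, which is in the permitted range because the nest is balanced and $L$ is large. The layout has between $q_2$ and $q_2+2c'$ copies of part 2. Its copies of part 1 cover at least $A-O_2-c'(1+2D^2)$, which is at least $O_1$ if $U\ge c'(1+2D^2)$. Discard the surplus parts. ■

### E. A Characterization

An arithmetic condition on the parts cannot be avoided.

Theorem 2: Fix two part types with sides in $[1,D]$. Their balanced nests have a constant allowance, valid for all $L$ and all sheets satisfying (1), if and only if $a_2/a_1$ and $b_2/b_1$ are both badly approximable.

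Proof: Sufficiency follows from Theorem 1. For necessity, suppose by symmetry that $\alpha=a_2/a_1$ is not badly approximable. Given a small $\theta>0$, choose integers $m\ge1$ and $p$ with $|m\alpha-p|\le\theta/m$. Let $H=L=a_2m/(8\theta)$, and let $W\in[L,2L]$ be an odd multiple of $a_1/(2m)$.

In any layout, a horizontal line that avoids the horizontal edges meets at most $2L/a_2$ copies of part 2. Its covered length is therefore within

$$\frac{2L}{a_2}\cdot\frac{a_1\theta}{m^2}=\frac{a_1}{4m}$$

of a multiple of $a_1/m$. Its uncovered length is thus at least $a_1/(4m)$, and the scrap is at least $La_1/(4m)\ge1/(32\theta)$.

Given $U$, choose quantities with $(A-U)/2-D^2<O_j\le(A-U)/2$. For small $\theta$, this nest is balanced and $1/(32\theta)>U+2D^2$, so the nest does not fit. ■

The two types may be the two orientations of one $a\times b$ part, as in pallet loading. Thus, if $a/b$ is badly approximable and quarter turns are permitted, every sheet of bounded aspect ratio holds $A/(ab)-O(1)$ parts. The proof of necessity shows that this fails for every other ratio $a/b$.

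## V. Larger Nests and Guillotine Cuts

### A. Random Dimensions

Badly approximable numbers have measure zero. On a given sheet, however, Theorem 1 applies to most dimensions.

Theorem 3: For every $D$ and $\theta\in(0,1)$ there is a constant $U$ with the following property. Fix a sheet satisfying (1), and draw the sides of at most $D$ part types independently and uniformly from $[1,D]$. With probability at least $1-\theta$, every nest of two or more of these types with $A/D\le O_j\le DA$ fits on

$$\Big\lceil\frac{U+\sum_jO_j}{A}\Big\rceil$$

sheets.

Proof: Put $\gamma=\theta/(16D^2)$, $D'=4D^4$, and $L'=L/(4D^3)$. Let $K',U'$ be the constants of Theorem 1 for $D'$ and $\gamma$.

The numbers that are not $\gamma$-regular at a given scale form a set of period one with measure at most $2\gamma$ per period. Given its denominator, a ratio of two sides is uniform on an interval of length at least $1/2$. It therefore fails to be regular with probability at most $4\gamma$. Hence, with probability at least $1-\theta$, all width ratios and height ratios of distinct types are regular at the scales $\sqrt{L'/K'}$ and $L'/K'$. Assume that they are.

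Let $U_1=2D^3(2D^2+U')$, and suppose that $L$ is large enough that $A\ge U_1$ and $L'\ge D'$. Then $N=\lceil(U_1+\sum_jO_j)/A\rceil\le2D^2$. Number the nested orders cyclically. A *lot* of order $j$ consists of $\lceil q_j/(2N)\rceil$ parts, and its area $\Lambda_j$ is at least $A/(4D^3)$.

On each of $N$ sheets, reserve for each $j$ a strip of height $H$ and area $\Lambda_j+\Lambda_{j+1}+U'$. The strips fit, since their total area is at most

$$\frac1N\sum_jO_j+D(2D^2+U')\le A.$$

Each strip has sides in $[L',D'L']$, and its two lots form a balanced nest with parameter $D'$. Theorem 1 places them in the strip. Every order receives $2N$ lots, which is enough.

For the remaining values of $L$, both $A$ and the number of parts are bounded. Choose $U\ge U_1$ large enough to give each part its own sheet in these cases. ■

By Theorem 2, the sheet must be fixed before the dimensions are drawn.

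Theorem 3 transfers the guarantee of [1] to actual layouts. The Simple heuristic of [1] comes within $R$, the cost of one sheet, of the optimum in the area model. That optimum is a lower bound on the true optimum. Suppose that the conclusion of Theorem 3 holds for the heuristic's nest and that the area model leaves at least $U$ unused on the last sheet. Then the predicted number of sheets is exact, and the nest is within $R$ of the true optimum. Shelf packing gives this conclusion when an area of order $L$ is left unused.

### B. Guillotine Cuts

A shear, unlike a punch press, cuts from edge to edge. A *guillotine layout* of a rectangle is empty, is a single part filling the rectangle, or is divided by one such cut into two guillotine layouts. These layouts cannot keep the scrap bounded, even when the quantities are free.

Theorem 4: Fix any two part types with sides in $[1,D]$, and let $S(W,H)$ be the least scrap of a guillotine layout using any numbers of them. If $W$ and $H$ are independent and uniform on $[L,L+a_1]$ and $[L,L+b_2]$, then

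$$\mathbb E\,S(W,H)\ge\tfrac1{16}\ln(1+2L).$$

If $a_2/a_1$ and $b_2/b_1$ are badly approximable, then $S(W,H)=O(\log L)$ for every sheet satisfying (1).

The proof is in the Appendix.

## VI. Conclusions

Nesting can improve the accuracy of the approximation used to plan it. For two rectangular part types with badly approximable ratios, the least scrap on the worst sheet has order $L$ when one type is used alone. It has order $\log L$ when both are cut by guillotine, and it is bounded when both are punched. The last bound also allows prescribed, balanced quantities, and it holds with high probability for random dimensions on a given sheet.

The results are asymptotic. The constants have not been optimized, and we make no numerical claim for sheets of industrial size. Two questions remain open: whether Theorem 1 needs regularity at the smaller scale $Q$, and which nonrectangular parts admit a constant allowance.

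## Appendix

This appendix proves Theorem 4. The alternating layout and the use of a shortest path follow ideas from the exact algorithms of [8, 9]. The proof does not rely on their results.

Proof: For the lower bound, define the nonincreasing functions

$$g_w(x)=\min_{0\le ma_2\le x}\operatorname{dist}(w-ma_2,\ a_1\mathbb Z),\qquad \bar g_h(y)=\min_{0\le nb_1\le y}\operatorname{dist}(h-nb_1,\ b_2\mathbb Z),$$

where $m$ and $n$ are integers. Let $\Phi(w,h)$ be the infimum of

$$\int g_w(x)\,dy+\bar g_h(y)\,dx$$

over staircase paths from $(0,0)$ to $(w,h)$ that move right or up. We show by induction that $\Phi(w,h)$ is at most twice the scrap of any guillotine layout of a $w\times h$ rectangle.

For an empty rectangle, $g_w\le w$ and $\bar g_h\le h$ give $\Phi\le2wh$. For part 1, the path that goes up and then right has cost zero. For part 2, the path that goes right and then up has cost zero.

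Now consider a vertical cut with $w=w'+w''$. Given paths $x'(y)$ and $x''(y)$ for the two pieces, use the path $x'(y)+x''(y)$. The costs of the horizontal moves add exactly. For the vertical moves, the triangle inequality gives

$$g_w(x'+x'')\le g_{w'}(x')+g_{w''}(x'').$$

Thus $\Phi(w,h)\le\Phi(w',h)+\Phi(w'',h)$. Horizontal cuts are symmetric, which completes the induction.

Parametrize a path by $s=x+y$. Since both functions are nonincreasing,

$$2S(W,H)\ge\int_0^{2L}\min\{g_W(s),\bar g_H(s)\}\,ds.$$

The integrand is the minimum of at most $2(1+s)$ distances, each of which is less than $t$ with probability at most $2t$. Its expectation is therefore at least

$$\int_0^\infty\max\{0,\ 1-4t(1+s)\}\,dt=\frac1{8(1+s)}.$$

Integrating over $s$ proves the lower bound.

For the upper bound, let $w$ be real and let $s$ exceed a suitable constant. We claim that there is an integer $m$ with $ma_2\in[s/2,s]$ and $(w-ma_2)\bmod a_1=O(1/s)$. Apply Lemma 1 at a scale $Q$ equal to a small constant times $s$. In the resulting basis, round the real vector with $m=3s/(4a_2)$ and $\delta=w-c/Q$, where $c/Q$ bounds the rounding error in $\delta$. This proves the claim. Reciprocals of badly approximable numbers are badly approximable, so the claim also holds with the parts exchanged, and it holds for heights.

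Consider a rectangle whose sides lie between $s$ and $O(s)$ and whose height is a multiple of $b_1$. By the claim, we can reserve a width $ma_2\in[s/2,s]$ and fill the rest with part 1, leaving scrap $O(1)$. Within the reserved piece, we can reserve a height $nb_1\in[s/2,s]$ and fill the rest with part 2, again leaving scrap $O(1)$. The remaining rectangle has the same form with $s/2$ in place of $s$. After $O(\log s)$ rounds, its area is bounded.

Finally, use the claim to cut the sheet into a strip of height $nb_1\in[H/4,H/2]$, a strip whose height is a multiple of $b_2$, and a sliver of height $O(1/L)$. Apply the procedure to both strips with $s=L/4$, exchanging the roles of the parts in the second. The total scrap is $O(\log L)$. ■
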